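# ON THE EXACTNESS OF SET-SEMIDEFINITE REFORMULATIONS OF NONCONVEX QUADRATIC PROGRAMS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible quadratic program with linear equations and binary constraints over a closed convex cone, in which the equations and the cone confine the binary variables to $[0,1]$. By a theorem of Eichfelder and Povh, and independently of Burer, it has the same optimal value as its linearization over the dual of a set-semidefinite cone. We prove this theorem directly from the definition of the dual cone by applying an elementary penalty lemma twice. The proof uses neither a separation theorem nor a decomposition into rank-one matrices.

*2020 Mathematics Subject Classification.* 90C11; 90C20; 90C25.

*Key words and phrases.* set-semidefinite cone; copositive programming; mixed-binary quadratic programming; penalty function.

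## 1. Introduction

Burer [3] showed that a feasible mixed-binary quadratic program over $\mathbb R^n_+$ has an exact completely positive reformulation, provided that its linear constraints keep the binary variables in $[0,1]$. Eichfelder and Povh [7, Theorem 2.6], and independently Burer [4], extended this to all closed convex cones. This paper gives a short, self-contained proof of the extended theorem under the assumptions of [7]. It has two steps:

(i) We check the signs of three quadratic forms at a single vector. The forms represent the equations, the binary constraints and the objective function.

(ii) We perturb the third form by $\varepsilon\|\cdot\|^2$ and add large multiples of the other two. By compactness the result is set-semidefinite, and its inner product with a feasible matrix gives the required bound.

The established proofs work with decompositions of a feasible matrix. In [7], which follows [3], the dual cone is first identified with a set of finite sums of rank-one matrices. This is quoted from the literature, see [12], and rests on separation and a closedness argument. The constraints are then transferred to the summands, using the equality case of the Cauchy–Schwarz inequality. Next, the lifted feasible set is written as the sum of a convex hull and a cone of recession directions. Finally, the objective function is estimated on both parts. Kim, Kojima and Toh [9] give a geometric version of this route, based on chains of faces and on the hierarchy of copositivity of [1]. The present proof needs no representation of the dual cone, no faces and no description of the lifted feasible set. It retains only the pointwise check (i), whose content goes back to [3].

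The closest earlier proof from the dual side known to us is that of Cifuentes, Dey and Xu [5, Theorem 3(b) and Remark 1]. They construct copositive certificates from the same constraint forms by means of a stability analysis of the quadratic program. This yields explicit multipliers, which our argument does not. It proves Burer's theorem over $\mathbb R^n_+$ when the objective function is convex or the underlying polyhedron is bounded. Without these restrictions the copositive dual can be infeasible [5, Theorem 3(c)]. The perturbation in (ii) avoids this obstacle: its inner product with a feasible matrix $Y$ is $\varepsilon\operatorname{trace}(Y)$, and we let $\varepsilon$ tend to zero with $Y$ fixed.

The individual tools are known, and our contribution is the short proof obtained by combining them. Peña, Vera and Zuluaga [11] already derived copositive reformulations from a general nonnegativity certificate for polynomials on unbounded equality-constrained sets. Small perturbations combined with large penalties appear in Lasserre [10]. For the aggregation of constraints into one quadratic form, see [2, 9].

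Let $\mathcal S^d$ be the space of real symmetric $d\times d$ matrices, with $\langle M,Y\rangle=\operatorname{trace}(MY)$, and let $\|\cdot\|$ be the Euclidean norm. For a cone $D\subseteq\mathbb R^d$, the *set-semidefinite cone* and its *dual cone* are
$$
\begin{aligned}
C_D&:=\{M\in\mathcal S^d: u^\top Mu\ge0\ \text{ for all } u\in D\},\\
C_D^*&:=\{Y\in\mathcal S^d:\langle M,Y\rangle\ge0\ \text{ for all } M\in C_D\}.
\end{aligned}
$$
Since $\langle M,uu^\top\rangle=u^\top Mu$, we have $uu^\top\in C_D^*$ for every $u\in D$.

Our only tool is the compactness argument behind the classical lemma of Finsler [8] and Debreu [6].

**Lemma 1.1.** *Let $p$ and $r$ be continuous real functions on a compact set $S$. Suppose that $r\ge0$ on $S$ and that $p>0$ at every zero of $r$. Then $p+kr>0$ on $S$ for some $k\in\mathbb N$.*

*Proof.* The sets $\{u\in S:p(u)+kr(u)>0\}$, $k\in\mathbb N$, are open in $S$, increase with $k$ and cover $S$. Hence one of them equals $S$. ∎

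## 2. Exactness of the set-semidefinite reformulation

Let $Q\in\mathcal S^n$, $c\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $B\subseteq\{1,\dots,n\}$, and let $K\subseteq\mathbb R^n$ be a nonempty closed convex cone. The quadratic program is
$$
\begin{aligned}
OPT_P:=\inf\ \ & f(x):=x^\top Qx+2c^\top x\\
\text{such that}\ \ & Ax=b,\quad x\in K,\\
& x_j\in\{0,1\}\ \text{ for all } j\in B,
\end{aligned}
\tag{QP}
$$
and its linearization is
$$
\begin{aligned}
OPT_C:=\inf\ \ & \langle Q,X\rangle+2c^\top x\\
\text{such that}\ \ & Y=\begin{pmatrix}1&x^\top\\ x&X\end{pmatrix}\in C^*_{\mathbb R_+\times K},\\
& Ax=b,\\
& (AXA^\top)_{ii}=b_i^2\ \text{ for } i=1,\dots,m,\\
& X_{jj}=x_j\ \text{ for all } j\in B.
\end{aligned}
\tag{QP$_C$}
$$
Write $\operatorname{Feas}(P)$ for the feasible set of (QP), and put $L:=\{x\in K:Ax=b\}$. The standing assumptions of [7] are the following.

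**Assumption 2.1.** The set $\operatorname{Feas}(P)$ is nonempty, and $0\le x_j\le1$ for all $x\in L$ and $j\in B$.

When $OPT_P$ is finite, we define three quadratic forms in $u=(\alpha,v)\in\mathbb R\times\mathbb R^n$:
$$
\begin{aligned}
h(u)&:=\|Av-\alpha b\|^2,\\
g(u)&:=\sum_{j\in B}v_j(\alpha-v_j),\\
q(u)&:=v^\top Qv+2\alpha\,c^\top v-\alpha^2\,OPT_P.
\end{aligned}
$$

**Lemma 2.2.** *Suppose that Assumption 2.1 holds and that $OPT_P$ is finite. Let $u\in\mathbb R_+\times K$ satisfy $h(u)=0$. Then $g(u)\ge0$, and if $g(u)=0$ then $q(u)\ge0$.*

*Proof.* If $\alpha>0$, we may scale $u$ so that $\alpha=1$. Then $v\in L$, so every term of $g(u)$ is nonnegative. If all terms vanish, then $v\in\operatorname{Feas}(P)$ and $q(u)=f(v)-OPT_P\ge0$.

If $\alpha=0$, take $z\in\operatorname{Feas}(P)$. Since $Av=0$ and $K$ is a convex cone, the ray $\{z+\tau v:\tau\ge0\}$ lies in $L$. Assumption 2.1 forces $v_j=0$ for all $j\in B$. Hence $g(u)=0$, and the ray lies in $\operatorname{Feas}(P)$. Thus $f(z+\tau v)$ is bounded below for $\tau\ge0$, so its coefficient of $\tau^2$, which is $v^\top Qv=q(u)$, is nonnegative. ∎

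**Theorem 2.3** ([7, Theorem 2.6])**.** *For every nonempty closed convex cone $K\subseteq\mathbb R^n$, Assumption 2.1 implies*
$$OPT_P=OPT_C.$$

*Proof.* If $x\in\operatorname{Feas}(P)$, then $(x,xx^\top)$ is feasible for (QP$_C$) with value $f(x)$. Hence $OPT_C\le OPT_P<+\infty$. For the reverse inequality we may therefore assume that $OPT_P$ is finite.

Let $\varepsilon>0$, and let $S$ be the compact set of unit vectors in $\mathbb R_+\times K$. By Lemma 2.2, Lemma 1.1 applies on $\{u\in S:h(u)=0\}$ with $p=q+\varepsilon$ and $r=g$. So $q+\varepsilon+sg>0$ on this set for some $s$. Now Lemma 1.1 applies on $S$ with $p=q+\varepsilon+sg$ and $r=h$. So $q+\varepsilon+sg+th>0$ on $S$ for some $t$. By homogeneity,
$$
q(u)+\varepsilon\|u\|^2+s\,g(u)+t\,h(u)\ \ge\ 0\qquad\text{for all } u\in\mathbb R_+\times K. \tag{1}
$$
That is, the symmetric matrix $M$ of this quadratic form belongs to $C_{\mathbb R_+\times K}$.

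Let $Y$ be feasible for (QP$_C$). Taking the inner product of the matrix of a quadratic form with $Y$ amounts to replacing $\alpha^2$, $\alpha v$, $vv^\top$ by $1$, $x$, $X$. This turns $g$ and $h$ into
$$
\sum_{j\in B}(x_j-X_{jj})=0
\qquad\text{and}\qquad
\sum_{i=1}^m\big((AXA^\top)_{ii}-2b_i(Ax)_i+b_i^2\big)=0.
$$
By the definition of the dual cone,
$$
0\le\langle M,Y\rangle=\langle Q,X\rangle+2c^\top x-OPT_P+\varepsilon\operatorname{trace}(Y).
$$
This holds for every $\varepsilon>0$ and every feasible $Y$. Letting $\varepsilon\to0$ with $Y$ fixed gives $\langle Q,X\rangle+2c^\top x\ge OPT_P$. Hence $OPT_C\ge OPT_P$. ∎

**Remark 2.4.** The reformulation is often stated over the cone of finite sums $\sum_i u^i(u^i)^\top$ with $u^i\in\mathbb R_+\times K$. The proof above covers that version unchanged, because this cone contains each $uu^\top$ with $u\in\mathbb R_+\times K$ and lies in $C^*_{\mathbb R_+\times K}$.

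If only that version is wanted, even Lemma 1.1 can be omitted. Lemma 2.2 says that each triple $(h(u^i),g(u^i),q(u^i))$ is lexicographically nonnegative. So is the sum of these triples, which for a feasible $Y=\sum_i u^i(u^i)^\top$ equals
$$
\big(0,\ 0,\ \langle Q,X\rangle+2c^\top x-OPT_P\big).
$$
Its last entry is therefore nonnegative. This condenses the face argument of [1, 9] and the estimate of the objective function into one addition.

## 3. Role of the perturbation and of convexity

The following examples are not needed for Theorem 2.3. They show that neither the term $\varepsilon\|u\|^2$ in (1) nor the ray argument in Lemma 2.2 can simply be dropped.

**Example 3.1.** This instance is taken from [5, Section 2.2.3]. Let $K=\mathbb R^2_+$ and $B=\varnothing$, and minimize $x_1^2-x_2^2$ subject to $x_1-x_2=0$. Then $OPT_P=0$ and $g=0$. For any $t$ and $u=(0,1,1+\delta)$ we get
$$
q(u)+t\,h(u)=-2\delta+(t-1)\delta^2,
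$$
which is negative for small $\delta>0$. Thus (1) fails for $\varepsilon=0$, whatever the multipliers. Replacing $OPT_P$ in $q$ by a smaller number does not help, since $\alpha=0$ at these vectors.

**Example 3.2.** Convexity of $K$ was used only in the case $\alpha=0$ of Lemma 2.2. Consider the closed nonconvex cone $K=\{x\in\mathbb R^2_+:x_1x_2=0\}$ with $B=\varnothing$, and minimize $-x_2^2$ subject to $x_1=1$. The only feasible point is $(1,0)$, so $OPT_P=0$. With $u=(1,1,0)^\top$ and $w=(0,0,1)^\top$, the matrix $uu^\top+\tau ww^\top$ is feasible for (QP$_C$) for every $\tau\ge0$ and has value $-\tau$. Hence $OPT_C=-\infty$.

## 4. Conclusions

For a closed convex cone and under Assumption 2.1, exactness of the set-semidefinite reformulation follows from one pointwise sign check and the compactness of the unit sphere. The argument allows unbounded feasible sets, indefinite objective functions, cones containing lines, and infima that are unattained or equal to $-\infty$. It gives no bounds on the multipliers $s$ and $t$ in (1). None are needed, since both multipliers disappear in the inner product with a feasible matrix.

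## References

[1] N. Arima, S. Kim and M. Kojima, "A quadratically constrained quadratic optimization model for completely positive cone programming", *SIAM J. Optim.* 23 (2013) 2320–2340.

[2] N. Arima, S. Kim and M. Kojima, "Simplified copositive and Lagrangian relaxations for linearly constrained quadratic optimization problems in continuous and binary variables", *Pacific J. Optim.* 10 (2014) 437–451.

[3] S. Burer, "On the copositive representation of binary and continuous nonconvex quadratic programs", *Math. Programming* 120 (2009) 479–495.

[4] S. Burer, "Copositive programming", in: *Handbook on Semidefinite, Conic and Polynomial Optimization*, M.F. Anjos and J.B. Lasserre (Eds.), Springer (2012) 201–218.

[5] D. Cifuentes, S.S. Dey and J. Xu, "Sensitivity analysis for mixed binary quadratic programming", arXiv:2312.06714.

[6] G. Debreu, "Definite and semidefinite quadratic forms", *Econometrica* 20 (1952) 295–300.

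[7] G. Eichfelder and J. Povh, "On reformulations of nonconvex quadratic programs over convex cones by set-semidefinite constraints", Preprint No. 342, Institut für Angewandte Mathematik, Erlangen (2010).

[8] P. Finsler, "Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen", *Comment. Math. Helv.* 9 (1936/37) 188–192.

[9] S. Kim, M. Kojima and K.-C. Toh, "A geometrical analysis of a class of nonconvex conic programs for convex conic reformulations of quadratic and polynomial optimization problems", arXiv:1901.02179.

[10] J.B. Lasserre, "Sum of squares approximation of polynomials, nonnegative on a real algebraic set", *SIAM J. Optim.* 16 (2005) 610–628.

[11] J. Peña, J.C. Vera and L.F. Zuluaga, "Positive polynomials on unbounded equality-constrained domains", preprint, Optimization Online (2011).

[12] J.F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions", *Math. Oper. Res.* 28 (2003) 246–267.
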